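\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}

\title{On the Entropy of a Random Geometric Graph on the Torus,
Uniformly in Dimension and Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G_m$ be the hard random geometric graph on $m$ uniform points of the unit torus $\T^d$ with connection range $r$. Vippathalla, Coon and Badiu proved that $H(G_m)\sim dm\log m$ when $d$ and $r\le 1/4$ are fixed. We determine $H(G_m)$ for all $m$, $d$ and $r$ simultaneously, with an error of at most an absolute constant times $dm$. If the edge probability is $p\le 1/2$ and $K$ is the number of connected components, then
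\[
H(G_m)=(m-\ex K)\log\frac1p
+\frac{dm}{2}\log\Big(1+\frac{mp\min\{\log(1/p),d\}}{d}\Big)
+\frac{dm}{2}\log\Big(1+\frac{mp}{d}\Big)+O(dm).
\]
For $p>1/2$ the same formula applies to the complement graph. This proves their conjecture for the torus and answers, on the torus, their question about ranges that depend on $m$. In growing dimension the formula exhibits a regime in which the coefficient $d$ of the logarithm of the degree drops to $d/2$. Together with a bound for nearly independent edges, it gives the first-order asymptotics of the entropy outside a single critical window, inside which we obtain only the order of magnitude.
\end{abstract}

\section{Introduction}\label{sec:intro}
A random geometric graph (RGG) joins two random points when they are close to each other \cite{penrose}. In a wireless network the points are physical locations and the dimension is small. In a similarity network they are feature vectors, and the dimension can be as large as the number of neighbours of a vertex. In both cases the Shannon entropy of the graph is, to within one bit, the least expected length of a prefix-free description of it \cite{cover}. It is therefore natural to ask how the entropy depends jointly on the number of vertices $m$, the dimension $d$ and the connection range $r$.

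When the connection rule is random, the leading term of the entropy comes from the randomness that remains once the locations are known \cite{janson,coon,baker_soft}. A \emph{hard} RGG has no such randomness. For $d=1$, its unlabelled version was studied by Badiu and Coon \cite{badiu}, and Paton et al.\ \cite{paton} found a labelled entropy of order $m\log m$ at constant mean degree. The work closest to ours is that of Vippathalla, Coon and Badiu \cite{vcb}. They proved that on the torus $\T^d$
\begin{equation}\label{eq:vcb}
H(G_m)\sim dm\log m\qquad\text{for fixed $d$ and fixed }0<r\le 1/4 .
\end{equation}
They conjectured that \eqref{eq:vcb} holds for every fixed $0<r<\sqrt d/2$, and asked what happens when $r$ varies with $m$. Their upper bound counts sign patterns of polynomials, following \cite{warren,mcdiarmid}. It does not depend on $r$ and contains a term of order $d^2m$. At the opposite extreme, Baker and Dettmann \cite{baker_high} showed that for fixed $m$ and $d\to\infty$ the entropy on $\T^d$ tends to that of an Erd\H{o}s--R\'enyi graph.

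We give one formula for the entropy on $\T^d$ that is valid for every $m$, $d$ and $r$, with an error of a bounded number of bits per coordinate of the hidden points (Thm.~\ref{thm:main}). It contains \eqref{eq:vcb} and its conjectured extension. If the edge probability $p$ is held fixed and $d$ is arbitrary, it reads
\[
H(G_m)=dm\log(1+m/d)+O_p(dm).
\]
For sparse graphs it shows two transitions as the mean degree $mp$ grows. The first, at $mp\asymp d/\min\{\log(1/p),d\}$, ends the regime of nearly independent edges. The second is at $mp\asymp d$. Between the two, the entropy grows with the logarithm of the degree at half the rate that the fixed-dimensional case suggests. We also obtain an asymptotic equipartition property beyond the first transition, and the structural entropy for graphs that are not too sparse. All our results concern the torus. We do not treat the cube, which is also studied in \cite{vcb}.

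\section{Preliminaries}\label{sec:prelim}
We identify $\T^d=\mathbb R^d/\mathbb Z^d$ with $[-1/2,1/2)^d$, and write $\|w\|$ and $\|w\|_1$ for the Euclidean and $\ell_1$ norms of the representative of $w$. Thus $\|x-x'\|$ is the toroidal distance. Throughout, $m\ge2$, $d\ge1$ and $0<r<\sqrt d/2$; for other ranges the graph is almost surely empty or complete. The points $X_1,\dots,X_m$ are independent and uniform on $\T^d$, and $G_m$ is the graph on $[m]$ in which $i$ and $j$ are adjacent iff $\|X_i-X_j\|\le r$.

Logarithms are natural. We write $h$ for differential entropy, $h_2$ for the binary entropy function, and $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute too, except where a subscript is shown or a sequence of parameters is being discussed.

\subsection{Parameters of the model}
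Let $p$ be the edge probability. Put $G_m^*=G_m$ if $p\le1/2$, and let $G_m^*$ be the complement of $G_m$ otherwise. Let $E_{ij}$ be the edge indicators of $G_m^*$, and let $K$ be its number of connected components. Define
\[
q=\min\{p,1-p\},\qquad \Delta=mq,\qquad L=\log\frac1q,\qquad
L_d=\min\{L,d\},\qquad \alpha=\frac{\Delta L_d}{d},
\]
so that $\log 2\le L_d\le d$, and
\begin{equation}\label{eq:Lambda}
\Lambda(k)=\sqrt{\Big(1+\frac{kL_d}{d}\Big)\Big(1+\frac kd\Big)},\qquad \Lambda=\Lambda(\Delta).
\end{equation}
By translation invariance, for each $i$ the variables $(E_{ij})_{j\ne i}$ are independent Bernoulli$(q)$ and independent of $X_i$. Let $R$ be the number of vertices with no $G_m^*$-neighbour of smaller label. Every component contains such a vertex, so
\begin{equation}\label{eq:R}
\ex K\le\ex R=\sum_{i=1}^m(1-q)^{i-1}\le \frac m\Delta .
\end{equation}

\subsection{Entropy of $G_m$}
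Let $P_{G_m}$ be the law of $G_m$, and let $\imath(G_m)=-\log P_{G_m}(G_m)$. The entropy is $H(G_m)=\ex\,\imath(G_m)$. It equals $H(G_m^*)$, and subadditivity gives
\begin{equation}\label{eq:indep}
H(G_m)\le\binom m2h_2(p).
\end{equation}

\section{Entropy of an RGG}\label{sec:results}
\subsection{Bounds for every dimension and range}
We begin with the upper bound. It controls the ideal code length $\imath(G_m)$ itself, and not only its mean.

\begin{theorem}\label{thm:upper}
For all $m\ge2$, $d\ge1$ and $0<r<\sqrt d/2$,
\[
\ex\big[\big(\imath(G_m)-(m-K)L-dm\log\Lambda\big)^+\big]\le Cdm .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

The proof describes the locations approximately and then codes the edges given that description. This scheme is familiar for graphons and soft RGGs \cite[Thm.~D.5]{janson}, \cite{baker_soft}. To make it sharp in every dimension we blur the locations with Gaussian noise, and we describe only relative positions within each component.

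\begin{theorem}\label{thm:lower}
For all $m\ge2$, $d\ge1$ and $0<r<\sqrt d/2$,
\[
H(G_m)\ge(m-\ex K)L+dm\log\Lambda-Cdm .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

From \cite{vcb} we take the idea of exposing the vertices one at a time and bounding the volume in which each new point can lie, through intersections and symmetric differences of balls. The main new estimate is Lemma~\ref{lem:locate}. It shows, uniformly in $d$ and $r$, that $k$ neighbours reduce the linear size of this volume by a factor of order at least $\Lambda(k)$. Averaging the neighbours gives an accuracy proportional to $k^{-1/2}$. The faster rate $k^{-1}$, which is due to the sharp boundary of the ball, takes over when $k$ exceeds $d$.

The two bounds match, and they give our main result.

\begin{theorem}\label{thm:main}
For all $m\ge2$, $d\ge1$ and $0<r<\sqrt d/2$, the RGG on $\T^d$ satisfies
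\begin{equation}\label{eq:main}
\Big|H(G_m)-(m-\ex K)L-\frac{dm}2\log(1+\alpha)-\frac{dm}2\log\Big(1+\frac\Delta d\Big)\Big|\le Cdm .
\end{equation}
More strongly, $\ex\,|\imath(G_m)-(m-K)L-dm\log\Lambda|\le Cdm$.
\end{theorem}
\begin{proof}
Apply Thms.~\ref{thm:upper} and \ref{thm:lower} together with the identity $|x|=2x^+-x$.
\end{proof}

For fixed $p$ we have $\log\Lambda=\log(1+m/d)+O_p(1)$, which gives the formula in the introduction. In particular,
\[
H(G_m)=dm\log m+O_{d,r}(m)\qquad\text{for every fixed $d$ and }0<r<\sqrt d/2 .
\]
This proves the conjecture of \cite{vcb} for the torus. It also follows that, at fixed $p$, the relation $H(G_m)\sim dm\log m$ holds if and only if $d=m^{o(1)}$.

\subsection{The asymptotic regimes}
When $\alpha$ is small, the error in \eqref{eq:main} can exceed the main terms. In that case \eqref{eq:indep} is nearly an equality.

\begin{theorem}\label{thm:small}
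For all $m\ge2$, $d\ge1$ and $0<r<\sqrt d/2$, we have $H(G_m)\ge(1-C\alpha^{1/12})\binom m2h_2(p)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

If $L\le d$, then $\alpha\asymp mh_2(p)/d$. The scale $d\asymp mh_2(p)$ also appears in the work of Mao and Zhang \cite{maozhang}, as the limit for recovering inner products in spherical and Gaussian RGGs. Our proof of Thm.~\ref{thm:small} uses a transportation inequality. Such an inequality is applied to the spherical model, for a different purpose, by Du et al.\ \cite{du}.

\begin{corollary}\label{cor:regimes}
Let $m\to\infty$, with $d$ and $r$ depending on $m$ in any way. Then
\[
H(G_m)\sim
\begin{cases}
\binom m2h_2(p) & \text{if }\alpha\to0,\\[2pt]
(m-\ex K)L & \text{if }\alpha\asymp1\text{ and }L/d\to\infty,\\[2pt]
mL+\frac12dm\log(\Delta L_d/d) & \text{if }\alpha\to\infty\text{ and }\Delta\le d,\\[2pt]
mL+dm\log(\Delta\sqrt{L_d}/d) & \text{if }\alpha\to\infty\text{ and }\Delta\ge d.
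\end{cases}
\]
If $\alpha\asymp1$ and $L=O(d)$, then $H(G_m)\asymp dm$. Whenever $\alpha\to\infty$, the ratio $\imath(G_m)/H(G_m)$ tends to $1$ in probability.
\end{corollary}
\begin{proof}
The first case follows from Thm.~\ref{thm:small} and \eqref{eq:indep}. If $\alpha\asymp1$, apply Thm.~\ref{thm:small} to the subgraph on the first $\lfloor\epsilon m\rfloor$ vertices, for a small fixed $\epsilon$. With \eqref{eq:indep} this gives $H(G_m)\asymp m\Delta L\asymp m\max\{L,d\}$. If also $L/d\to\infty$, then $\Lambda$ is bounded and $dm=o(H(G_m))$, so \eqref{eq:main} gives the second case. If $\alpha\to\infty$, then $\Lambda\to\infty$ and $\Delta\ge\alpha\to\infty$, so $\ex K=o(m)$ by \eqref{eq:R}. The remaining claims now follow from Thm.~\ref{thm:main}.
\end{proof}

For fixed $d$ the window $\alpha\asymp1$, $L=O(d)$ cannot occur. The corollary therefore answers, on the torus, the question of \cite{vcb} about varying ranges. For instance, $H(G_m)\sim m\log m+(d-1)m\log\Delta$ if $d$ is fixed and $\Delta\to\infty$. The third case has no counterpart in fixed dimension. As an example, if $d=\lceil\log m\rceil$, $mp\to\infty$ and $mp\le d$, then $H(G_m)\sim\frac12dm\log(mp)$.

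\subsection{Structural entropy of an RGG}
Let $S_m$ be the structure of $G_m$, that is, its isomorphism class \cite{choi}. In \cite{vcb} it is shown that $H(S_m)=\Omega((d-1)m\log m)$ for fixed $d$ and $r\le1/4$. We obtain a two-sided estimate that is uniform in the dimension.

\begin{corollary}\label{cor:struct}
If $\Delta\ge L/d$, then $|H(S_m)-dm\log\Lambda+m\log\Delta|\le Cdm$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:struct}.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{Geometry of the connection region}\label{sec:geom}
We treat the cases $p\le1/2$ and $p>1/2$ together by setting
\[
\begin{array}{llll}
a=0, & B=\{w:\|w\|\le r\}, & T(w)=\|w\|-r & \text{if }p\le1/2,\\
a=(\frac12,\dots,\frac12), & B=\{w:\|w+a\|>r\}, & T(w)=r-\|w\| & \text{if }p>1/2.
\end{array}
\]
Then $\vol(B)=q$. Almost surely, $E_{ij}=1$ iff $X_j-X_i-a\in B$ iff $T(X_j-X_i)\le0$. The set $B$ is invariant under permutations and sign changes of the coordinates. Each of its nonempty sections in a coordinate direction is an arc centred at $0$.

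Let $W$ be uniform on $\T^d$ and $\xi$ uniform on $B$. Coordinates are indexed by $n\in[d]$. Put
\[
\ell=q^{1/d},\qquad \lambda=\sqrt{L_d}/\ell,\qquad y=4r^2/d\in(0,1).
\]

\begin{lemma}\label{lem:size}
\begin{enumerate}
\item[(a)] $\sqrt y\,(1-y)\asymp\ell$.
\item[(b)] $\|w\|_1\le Cd\ell$ for all $w\in B$, and $\ex\xi_1^2\le C\ell^2$.
\item[(c)] If each $\phi_n:\T\to[-b_n,b_n]$ has integral zero, then $\ex\big(\sum_n\phi_n(\xi_n)\big)^2\le CL_d\sum_nb_n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\{\|w\|\le r\}$ contains a cube of side $\sqrt y$. It lies in a Euclidean ball of volume at most $(2\pi er^2/d)^{d/2}$. Hence $p^{1/d}\asymp\sqrt y$. Its complement, translated by $(\frac12,\dots,\frac12)$, is
\[
\Big\{w:\sum_n\psi(w_n)<d(1-y)/4\Big\},\qquad \psi(t)=|t|-t^2\in\big[|t|/2,|t|\big].
\]
This set contains an open cube of side $(1-y)/2$. It lies in $\{\|w\|_1\le d(1-y)/2\}$, whose volume is at most $(d(1-y))^d/d!\le(e(1-y))^d$. Hence $(1-p)^{1/d}\asymp1-y$. Multiplying the two estimates gives (a), since $q/2\le p(1-p)\le q$.

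(b) If $p\le1/2$, then $\ell\asymp\sqrt y$, and both claims follow from $\|w\|^2\le dy/4$ on $B$. If $p>1/2$, then $\ell\asymp1-y$, and the bound on $\|w\|_1$ was shown in (a). It implies the second claim when $d=1$.

For $d\ge2$, condition on $\xi_3,\dots,\xi_d$. Then $(\xi_1,\xi_2)$ is uniform on $\{\psi(w_1)+\psi(w_2)<z\}$ for some $z>0$. With $t=\min\{2z,1/2\}$, this set contains $(-t/4,t/4)^2$ and lies in $[-t,t]^2$. The conditional mean of $\xi_1^2$ is thus at most $t^2$, and that of $|\xi_1\xi_2|$ is at least $ct^2$. Consequently
\[
\ex\xi_1^2\le C\,\ex|\xi_1\xi_2|\le\frac{C\,\ex\|\xi\|_1^2}{d(d-1)}\le C\ell^2 .
\]

(c) Let $b^2=\sum_nb_n^2$. The density of $\xi$ is at most $1/q$, so Hoeffding's inequality for $W$ gives
\[
\pr\Big(\Big|\sum_n\phi_n(\xi_n)\Big|>t\Big)\le\min\big\{1,\,2q^{-1}e^{-t^2/(2b^2)}\big\}.
\]
Integrating bounds the second moment by $2b^2(1+\log(2/q))\le CLb^2$. The Cauchy--Schwarz inequality bounds it by $db^2$.
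\end{proof}

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] The function $V(x)=\pr(T(W)\le x)$ satisfies $V(x)\le qe^{C\lambda x}$ for $x\ge0$, and $V'(x)\le Cq\lambda e^{C\lambda|x|}$ for almost every $x\in\mathbb R$.
\item[(b)] $\gamma:=\ex\cos(2\pi\xi_1)\ge c\sqrt{L_d/d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_n=4W_n^2\in[0,1]$, and let $\bar A$ be their average. It has mean $1/3$ and a density $g$, and $p=\pr(\bar A\le y)$. We regard $q$ as a function of $y$ and define $\delta=\delta(y)$ by
\[
q\delta=\ex\big[(\bar A-\tfrac13)\ind\{\bar A>y\}\big]=\ex\big[(\tfrac13-\bar A)\ind\{\bar A\le y\}\big].
\]
Thus $\delta=\big|\ex[\bar A\mid W-a\in B]-\frac13\big|$, and Lemma~\ref{lem:size}(c) gives $\delta\le C\sqrt{L_d/d}$. Both parts of the lemma come from the inequality
\begin{equation}\label{eq:stein}
y(1-y)g(y)\le12\,d\,q(y)\delta(y)\qquad\text{for almost every }y\in(0,1).
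\end{equation}

\emph{Proof of \eqref{eq:stein}.} We integrate by parts, as in Stein's method. Let $\phi$ be smooth and nondecreasing. The vector field with components $w_n(1-4w_n^2)$ has no flux through the faces of the cube, and its divergence at $W$ is $d-3d\bar A$. Hence
\begin{equation}\label{eq:ibp}
2\,\ex[A_1(1-A_1)\phi'(\bar A)]=3d\,\ex[(\bar A-\tfrac13)\phi(\bar A)]=3d\int_0^1\phi'(y)q(y)\delta(y)\,dy .
\end{equation}
Write $\beta_{nn'}=\ex[A_n(1-A_{n'})\phi'(\bar A)]\ge0$. As $\phi'\ge0$ is arbitrary, \eqref{eq:stein} follows from \eqref{eq:ibp} once we show that
\begin{equation}\label{eq:pair}
\ex[\bar A(1-\bar A)\phi'(\bar A)]\le8\beta_{11}.
\end{equation}
This is trivial for $d=1$. For $d\ge2$, condition on $M=(A_1+A_2)/2$ and on $A_3,\dots,A_d$, which fixes $\bar A$. Then $(|W_1|,|W_2|)$ is uniform on a circular arc that is symmetric about the diagonal. So $A_1=M(1+\sin\omega)$, where $\omega$ is uniform on $[-\omega_0,\omega_0]$, $\omega_0\le\pi/2$ and $M\sin\omega_0=\min\{M,1-M\}$. Since $\sin^2(\omega_0/2)\le\frac12\sin^2\omega_0$, we have $\ex\sin^2\omega\le\frac34\sin^2\omega_0$. The conditional mean of $A_1(1-A_1)$ is therefore
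\[
M(1-M)-M^2\,\ex\sin^2\omega\ge\tfrac14M(1-M).
\]
Expanding $M(1-M)$ gives $\beta_{11}\ge(\beta_{11}+\beta_{12})/8$. The left side of \eqref{eq:pair} equals $\beta_{11}/d+(1-1/d)\beta_{12}$, so \eqref{eq:pair} holds.

(a) By \eqref{eq:stein} and Lemma~\ref{lem:size}(a), the density of $\|W\|$ at almost every $r$ is
\[
4g(y)\sqrt{y/d}\le Cq\sqrt d\,\delta/\ell\le CJ(q),\qquad J(u):=u^{1-1/d}\sqrt{\min\{\log(1/u),d\}} .
\]
Applied at all radii, this says that $V'\le CJ(\min\{V,1-V\})$ almost everywhere on $\{0<V<1\}$. Now fix $r$, and note that $J(q)=q\lambda$. If $q\le u\le1/2$, then $J(u)\le\lambda u$, because $J(u)/u$ is decreasing. If $u<q$, then $J(u)\le CJ(q)$. Indeed, $J\asymp1$ for $d=1$, while for $d\ge2$ we have $J(u)^2/J(q)^2\le u\log(1/u)/(qL)\le C$. Hence $V'\le C\lambda\max\{V,q\}$ almost everywhere. Since $V$ is absolutely continuous and $V(0)=q$, Gr\"onwall's inequality gives (a).

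(b) Let $y_0$ be the median of $\bar A$. The function $\delta$ increases as its argument moves away from $y_0$ in either direction. Also $\delta(y_0)=\ex|\bar A-y_0|\ge|y_0-\frac13|$. Therefore
\begin{equation}\label{eq:delta0}
\delta\ge\delta(y_0)\ge\tfrac12\,\ex|\bar A-\tfrac13|\ge c/\sqrt d .
\end{equation}
The last step is H\"older's inequality, as the second and fourth central moments of $\bar A$ have orders $d^{-1}$ and $d^{-2}$.

We claim that $\delta\ge c\sqrt{L_d/d}$. This is clear if $\delta\ge1/6$, so suppose $\delta<1/6$. The point $y$ lies between $y_0$ and $\ex[\bar A\mid W-a\in B]$. Hence both $y$ and $y_0$ lie in $[\frac13-\delta,\frac13+\delta]\subset[\frac16,\frac12]$. Between them, \eqref{eq:stein} gives $|(\log q)'|=g/q\le Cd\,\delta(y)$. Integrating yields $L-\log2\le Cd\delta^2$, and then $L\le Cd\delta^2$ by \eqref{eq:delta0}. This proves the claim.

Finally, given the other coordinates, $\xi_1$ is uniform on a centred arc of some length $t\le1$. The conditional mean of $\cos(2\pi\xi_1)$ is $\sin(\pi t)/(\pi t)\ge1-t$. The conditional law of $\xi_1$ is at total variation distance $1-t$ from the uniform law on $\T$. So the conditional mean of $4\|\xi_1+a_1\|^2\in[0,1]$ is within $1-t$ of $1/3$. Averaging gives $\gamma\ge\ex(1-t)\ge\delta$.
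\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: Upper bound}\label{sec:upper}
We first bound the uncertainty of one edge given a noisy displacement.

\begin{lemma}\label{lem:edge}
Let $\sigma>0$, let $Z$ be a standard Gaussian vector independent of $W$, and let $Y=W+\sigma Z\bmod1$. Then
\[
H\big(\ind\{T(W)\le0\}\,\big|\,Y\big)\le Cq(\lambda\sigma+\lambda^2\sigma^2).
\]
\end{lemma}
\begin{proof}
Write $T=T(W)$, $f=\pr(T\le0\mid Y)$ and $\mu=\ex[T\mid Y]$. We must bound $\ex h_2(f)$. The vector $Y$ is independent of $Z$. So, given $Y$, the variable $T=T(Y-\sigma Z)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Such a function has variance at most $\sigma^2$, and each of its tails at distance $t$ from its mean is at most $e^{-t^2/(2\sigma^2)}$ \cite[Chs.~3 and 5]{blm}. Thus
\[
\min\{f,1-f\}\le e^{-\mu^2/(2\sigma^2)},\qquad f\le e^{-(\mu^+)^2/(2\sigma^2)} .
\]
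Moreover $\ex[T^2\mid Y]\le\mu^2+\sigma^2$. Since $T^+\le|\mu^++T-\mu|$, also $\ex[(T^+)^2\mid Y]\le(\mu^+)^2+\sigma^2$. Put $\theta=\ex e^{-T^2/(4\sigma^2)}$. Conditional Jensen's inequality now gives
\begin{equation}\label{eq:sqrt}
\ex\sqrt{\min\{f,1-f\}}\le e^{1/4}\theta,\qquad
\ex\sqrt f\le e^{1/4}\,\ex e^{-(T^+)^2/(4\sigma^2)}\le e^{1/4}(q+\theta).
\end{equation}
By Lemma~\ref{lem:profile}(a), $\theta\le Cq\lambda\sigma e^{C\lambda^2\sigma^2}$.

If $\lambda\sigma\le1$, the lemma follows from \eqref{eq:sqrt} and $h_2(f)\le2\sqrt{f(1-f)}$. If $\lambda\sigma>1$, use $h_2(f)\le f+f\log(1/f)$, and apply Jensen's inequality under the probability measure $(f/q)\,d\pr$:
\[
\ex h_2(f)\le q+2q\log\frac{\ex\sqrt f}{q}\le Cq\lambda^2\sigma^2.\qedhere
\]
\end{proof}

Now set $\sigma=\ell/\Lambda$ and $Y_i=X_i+\sigma Z_i\bmod1$, where the $Z_i$ are standard Gaussian vectors independent of each other and of the points. By \eqref{eq:Lambda}, $\lambda^2\sigma^2=L_d/\Lambda^2\le\min\{d/\Delta,d^2/\Delta^2\}$. Lemma~\ref{lem:edge}, with noise level $\sqrt2\sigma$, gives
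\begin{equation}\label{eq:edges}
\sum_{i<j}H(E_{ij}\mid Y_j-Y_i)\le Cm^2q\,\frac d\Delta=Cdm .
\end{equation}

Let $N=\lceil1/\ell\rceil$, so that $1\le N\ell\le2$. Write $Y_i=Q_i+U_i$, where $Q_i$ lies on the grid of spacing $1/N$ in $\T^d$ and $U_i\in[0,1/N)^d$. The vector $U=(U_i)$ is uniform. Given the points, its $dm$ coordinates are independent wrapped Gaussians, each with density at most $N+1/\sigma$. The density of $U$ given $G_m$ is therefore at most $(N+1/\sigma)^{dm}$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\imath(G_m)\le dm\log\Big(1+\frac1{N\sigma}\Big)-\log P(G_m\mid U)\le dm\log(2\Lambda)-\log P(G_m\mid U).
\end{equation}

Next we choose a spanning forest $F$ of $G_m^*$. Join each vertex $i$ that has a neighbour of smaller label to the smallest such neighbour $\pi(i)$. This gives a forest with $R$ trees. Complete it to a spanning forest by adding $R-K$ edges according to a fixed rule. Let $D=(Q_j-Q_i)_{ij\in F}$. We define a reference probability $\hat P=\hat P_1\hat P_2\hat P_3$ for $(F,D,G_m)$ given $U$ in three stages.

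\emph{The forest.} Give the pair $j<i$ the weight $w_{ji}=qe^{-qj}+1/m$. The weights sum to at most $2m$. Let $\hat P_1(F)=\prod_{e\in F}w_e/\prod_e(1+w_e)$, which is a probability distribution on edge sets. Since $\log m=L+\log\Delta$,
\[
-\log\hat P_1\le(m-K)L+\Big[2m+q\sum_i\pi(i)+R(\log\Delta)^+\Big],
\]
where $\pi(i)=0$ if $i$ has no neighbour of smaller label. The bracket is nonnegative. Its mean is at most $4m$, by $\ex\pi(i)\le1/q$ and \eqref{eq:R}.

\emph{The offsets.} Given $F$, let $\hat P_2$ make the entries of $D$ independent, with mass proportional to $e^{-N\|x-a\|_1}$ at the grid point $x$. The normalizing sum is at most $4^d$. For $ij\in F$, Lemma~\ref{lem:size}(b) gives
\[
\|Q_j-Q_i-a\|_1\le Cd\ell+\sigma\|Z_j-Z_i\|_1+d/N .
\]
As $F$ is independent of the noise and $\sigma\le\ell$, we get $\ex[-\log\hat P_2]\le Cdm$.

\emph{The edges.} The triple $(F,D,U)$ determines $Y_j-Y_i$ whenever $i$ and $j$ lie in the same tree. Let $\hat P_3$ make the indicators of such pairs independent, with the laws $\pr(E_{ij}\in\cdot\mid Y_j-Y_i)$, and set all other indicators to $0$. The latter are indeed $0$ in $G_m^*$. Then $-\log\hat P_3$ is a sum of some of the nonnegative terms $-\log P(E_{ij}\mid Y_j-Y_i)$. By \eqref{eq:edges}, $\ex[-\log\hat P_3]\le Cdm$.

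Let $P^*=P(F,D,G_m\mid U)$ be the true conditional probability. Then
\[
-\log P(G_m\mid U)\le-\log P^*\le-\log\hat P+\hat P/P^*,\qquad\ex[\hat P/P^*]\le1 .
\]
Together with \eqref{eq:bayes}, this bounds $\imath(G_m)-(m-K)L-dm\log\Lambda$ by a nonnegative random variable of mean at most $Cdm$. Thm.~\ref{thm:upper} follows.

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bound}\label{sec:lower}
Let $s=1/(5\lambda)$. Since $\lambda\ge\sqrt{\log2}$, we have $s\le1/4$. Define
\[
\tau(u)=1-\vol\big(B\cap(B+u)\big)/q,
\]
the total variation distance between the laws of $\xi$ and $\xi+u$. The next lemma replaces the crescent estimate of \cite{vcb}.

\begin{lemma}\label{lem:shift}
For all $u\in\T^d$, we have $\tau(u)\ge\frac cd\sum_n\min\{|u_n|/s,1\}$.
\end{lemma}
\begin{proof}
The function $\tau$ is subadditive, and it is invariant under permutations and sign changes of the coordinates. It is also nondecreasing in each $|u_n|$. This is because the sections of $B$ are centred arcs, and the overlap of two arcs does not increase with the distance between their centres.

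We first show that
\begin{equation}\label{eq:bigshift}
\tau(v)\ge c\qquad\text{if }v\in[0,s]^d\text{ and }\|v\|_1\ge ds/2 .
\end{equation}
Let $\phi(w)=\sum_n\sin(2\pi w_n)$. By sign symmetry the variables $\sin(2\pi\xi_n)$ are centred and uncorrelated. So $\ex\phi(\xi)=0$, and $\ex\phi(\xi)^2\le Cd\ell^2$ by Lemma~\ref{lem:size}(b). Next,
\[
\phi(\xi+v)=\sum_n\cos(2\pi v_n)\sin(2\pi\xi_n)+\sum_n\sin(2\pi v_n)\cos(2\pi\xi_n).
\]
The first sum is again centred, with second moment at most $Cd\ell^2$. By Lemma~\ref{lem:size}(c), the second sum has second moment at most $CL_d\,ds^2\le Cd\ell^2$. By Lemma~\ref{lem:profile}(b), its mean is $\gamma\sum_n\sin(2\pi v_n)\ge4\gamma\|v\|_1\ge c\ell\sqrt d$. Couple the laws of $\xi$ and $\xi+v$ so that the two samples differ with probability $\tau(v)$. The Cauchy--Schwarz inequality gives
\[
c\ell\sqrt d\le\ex\phi(\xi+v)-\ex\phi(\xi)\le C\ell\sqrt{d\,\tau(v)},
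\]
which is \eqref{eq:bigshift}.

By symmetry and monotonicity, it suffices to prove the lemma for $u\in[0,s]^d\setminus\{0\}$. Put $\rho=\|u\|_1/(ds)$ and $k=\lceil1/\rho\rceil\le2/\rho$. Let $u^{(1)},\dots,u^{(k)}$ be independent uniformly random rearrangements of $u$, and let $v_n=\min\{s,\sum_iu^{(i)}_n\}$. Then $v_n/s\ge1-\prod_i(1-u_n^{(i)}/s)$, so $\ex v_n/s\ge1-(1-\rho)^k>1/2$. Hence \eqref{eq:bigshift} applies to some outcome $v$. This $v$ is a sum of $k$ nonnegative vectors, the $i$th of which is coordinatewise at most $u^{(i)}$. Therefore $c\le\tau(v)\le k\tau(u)$, and $\tau(u)\ge c\rho/2$.
\end{proof}

\begin{lemma}\label{lem:locate}
Let $X$ be uniform on $\T^d$, let $k\ge1$, and let $\xi^{(1)},\dots,\xi^{(k)}$ be independent copies of $\xi$, independent of $X$. For $\mathcal O=(X+\xi^{(j)})_{j\le k}$,
\[
h(X\mid\mathcal O)\le d\log\big(C\ell/\Lambda(k)\big).
\]
\end{lemma}
\begin{proof}
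Given $\mathcal O$, the point $X$ is uniform on $\mathcal R=\bigcap_j(X+\xi^{(j)}-B)$. So $h(X\mid\mathcal O)=\ex\log\vol(\mathcal R)\le d\log\ell$. This is enough if $kL_d\le d$, because then $\Lambda(k)\le3$. Otherwise $\Lambda(k)^2\le4(kL_d/d)\max\{1,k/d\}$, and it suffices to prove
\begin{equation}\label{eq:goal}
h(X\mid\mathcal O)\le d\log\big(Cs\min\{\sqrt{d/k},\,d/k\}\big).
\end{equation}

We start with an estimator $\hat X$ that works one coordinate at a time. Let $2\pi\hat X_n$ be the argument of
\[
\frac1k\sum_je^{2\pi\mathrm i(X_n+\xi_n^{(j)})}=e^{2\pi\mathrm iX_n}(\gamma+\epsilon_n).
\]
Here $\ex|\epsilon_n|^2=(1-\gamma^2)/k\le4\pi^2\ex\xi_1^2/k$ and $|\arg(\gamma+\epsilon_n)|\le\pi|\epsilon_n|/\gamma$. Lemmas~\ref{lem:size}(b) and \ref{lem:profile}(b) give
\begin{equation}\label{eq:est}
\ex\|\hat X-X\|_1\le\frac{Cd\ell}{\gamma\sqrt k}\le Cds\sqrt{d/k}.
\end{equation}
Let $X'$ be uniform on $\mathcal R$ and conditionally independent of $X$ given $\mathcal O$. The pair $(X',\mathcal O)$ has the law of $(X,\mathcal O)$, so $\ex\|X'-X\|_1\le2\,\ex\|\hat X-X\|_1$. For any $b>0$, Jensen's inequality gives
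\[
\log\vol(\mathcal R)\le\frac1b\,\ex\big[\|X'-X\|_1\,\big|\,X,\mathcal O\big]+\log\int_{\T^d}e^{-\|u\|_1/b}\,\ind\{X+u\in\mathcal R\}\,du .
\]
Also $\pr(X+u\in\mathcal R)=(1-\tau(u))^k$. Taking expectations, and using \eqref{eq:est} and Jensen's inequality once more, we obtain
\begin{equation}\label{eq:weighted}
h(X\mid\mathcal O)\le\frac{Cds\sqrt{d/k}}{b}+\log\int_{\T^d}e^{-\|u\|_1/b-k\tau(u)}\,du .
\end{equation}
If $k\le d$, take $b=s\sqrt{d/k}$ and bound the integral by $(2b)^d$. If $k>d$, take $b=s$. By Lemma~\ref{lem:shift}, the integral is then at most the $d$th power of
\[
\int_{\mathbb R}\exp\Big(-\frac{|t|}s-\frac{ck}d\min\Big\{\frac{|t|}s,1\Big\}\Big)dt
\le2s\Big(\frac d{ck}+e^{-ck/d}\Big)\le\frac{Csd}k .
\]
In both cases the first term of \eqref{eq:weighted} is at most $Cd$, and \eqref{eq:goal} follows.
\end{proof}

To prove the theorem, we separate the coarse and the fine information in the graph. In this subsection let $Y_i=X_i+\eta_i\bmod1$, where the $\eta_i$ are uniform on $[-\ell/2,\ell/2]^d$ and independent of each other and of the points. With $Y=(Y_i)$,
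\begin{equation}\label{eq:split}
H(G_m)=I(G_m;Y)+H(G_m\mid Y).
\end{equation}

Fix a value of $G_m$ and a spanning forest of $G_m^*$. Along each of its $m-K$ edges, $\|Y_j-Y_i-a\|_1\le Cd\ell$ by Lemma~\ref{lem:size}(b). An $\ell_1$ ball of this radius has volume at most $(2Cd\ell)^d/d!\le(2eC)^dq$. Integrating out the leaves one at a time shows that $Y$ lies in a set of volume at most $(C^dq)^{m-K}$. As $Y$ is uniform on $\T^{dm}$,
\begin{equation}\label{eq:coarse}
I(G_m;Y)=-h(Y\mid G_m)\ge(m-\ex K)L-Cdm .
\end{equation}

For the second term of \eqref{eq:split}, let $\mathcal N_i=\{j<i:E_{ij}=1\}$, $k_i=|\mathcal N_i|$ and $X_{<i}=(X_1,\dots,X_{i-1})$. Then
\begin{align}
H(G_m\mid Y)&\ge\sum_iH(\mathcal N_i\mid Y_i,X_{<i})\label{eq:f1}\\
&=\sum_i\big[d\log\ell-h(X_i\mid Y_i,X_{<i},\mathcal N_i)\big]\label{eq:f2}\\
&\ge d\sum_i\ex\log\Lambda(k_i)-Cdm.\label{eq:f3}
\end{align}
Inequality \eqref{eq:f1} is the chain rule with extra conditioning on $X_{<i}$. These points determine $\mathcal N_1,\dots,\mathcal N_{i-1}$, and given them the other $Y_j$ are independent of $(X_i,Y_i)$. Equality \eqref{eq:f2} holds because $\mathcal N_i$ is a function of $(X_i,X_{<i})$ and $h(X_i\mid Y_i,X_{<i})=d\log\ell$.

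For \eqref{eq:f3}, condition on the value of $\mathcal N_i$, which is independent of $(X_i,Y_i)$. If $k_i=0$, the conditional differential entropy is at most $d\log\ell$, and $\Lambda(0)=1$. If $k_i\ge1$, the vectors $X_j-X_i-a$, $j\in\mathcal N_i$, are independent copies of $\xi$, independent of $X_i$. Lemma~\ref{lem:locate} then applies after we drop the remaining conditioning.

It remains to replace $k_i$ by $\Delta$. For $0<b\le1$ we have $(1+b\Delta)/(1+bk)\le1+\Delta/(1+k)$. Hence $\Lambda/\Lambda(k)\le1+\Delta/(1+k)$. Since $k_i$ is binomial with parameters $i-1$ and $q$, we have $\ex[1/(1+k_i)]\le1/(iq)$. By Jensen's inequality,
\[
\sum_{i=1}^m\ex\log\frac\Lambda{\Lambda(k_i)}\le\sum_{i=1}^m\log\Big(1+\frac mi\Big)=\log\binom{2m}m\le2m .
\]
So $H(G_m\mid Y)\ge dm\log\Lambda-Cdm$. With \eqref{eq:split} and \eqref{eq:coarse}, this proves Thm.~\ref{thm:lower}.

\section{Conclusion}\label{sec:conc}
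We have determined the entropy of a hard RGG on $\T^d$ to within a bounded number of bits per coordinate, for every number of vertices, dimension and connection range. It consists of the cost of a spanning forest and the cost of refining each coordinate by the factor $\Lambda$.

Our method does not identify the coefficient of $dm$. For this reason it gives only the order of the entropy in the window $\alpha\asymp1$, $L=O(d)$. A uniform formula for the cube would have to account for degrees that vary with location, and we leave it open. The description used in the upper bound relies on the hidden points, so it does not provide an efficient encoder that sees only the graph.

\appendices
\section{Proof of Theorem~\ref{thm:small}: Nearly independent edges}\label{app:small}
We may assume that $\alpha$ is less than a small absolute constant, since otherwise the claim is trivial. For $j<i$ let
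\[
\mathcal O=(X_1,\dots,X_{j-1},E_{i1},\dots,E_{i,j-1}),\qquad f=\pr(E_{ij}=1\mid\mathcal O,X_j),
\]
so that $\ex f=q$. By the chain rule,
\[
H(G_m)\ge\sum_iH(\mathcal N_i\mid X_{<i})=\sum_{j<i}\ex h_2(f).
\]
It therefore suffices to show that $\ex h_2(f)\ge(1-C\alpha^{1/12})h_2(q)$ for each pair. We first prove
\begin{equation}\label{eq:flat}
\ex(f-q^{1-\epsilon})^+\le\epsilon q,\qquad\text{where }\epsilon=C\alpha^{1/6}.
\end{equation}

Suppose $L>d$, so that $\alpha=\Delta$. If all the indicators in $\mathcal O$ vanish, then $X_i$ is conditionally uniform on a set of volume at least $1-\alpha$. In that case $f\le q/(1-\alpha)\le q^{1-\epsilon}$. The complementary event contributes at most $\alpha q$ to $\ex f$. This gives \eqref{eq:flat}.

Suppose now $L\le d$. Then $\ell\ge1/e$, so $\lambda\le e\sqrt L$, and $r^2\ge cd$ by Lemma~\ref{lem:size}(a). Also $I(X_i;\mathcal O)\le mh_2(q)\le C\alpha d$. Marton's inequality \cite{marton}, \cite[Ch.~8]{blm} states that a law $\nu$ and a product law $\nu_0$ on $d$ coordinates have a coupling whose expected Hamming distance is at most $\sqrt{d\,D(\nu\|\nu_0)/2}$. Apply it conditionally on $\mathcal O$. We obtain a uniform point $X'$, independent of $\mathcal O$, such that $u=X_i-X'$ has on average at most $Cd\sqrt\alpha$ nonzero coordinates. We take $(X_i,X',\mathcal O)$ independent of $X_j$.

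Then $W=X_j-X_i$ is uniform and independent of $u$. For fixed $u$, the difference $\|W+u\|^2-\|W\|^2$ is a sum of functions of single coordinates of $W$, one for each nonzero coordinate of $u$. Each has integral zero and is bounded by $1/4$. Lemma~\ref{lem:size}(c) gives
\[
\ex\big[(\|W+u\|^2-\|W\|^2)^2\,\big|\,E_{ij}=1\big]\le CLd\sqrt\alpha .
\]
Let $x=\alpha^{1/6}\sqrt L$. If $T(W)\le0$ and $T(W+u)>x$, the two squared norms differ by at least $xr$. By Markov's inequality,
\[
\pr\big(E_{ij}=1,\ T(W+u)>x\big)\le C\alpha^{1/6}q .
\]
On the other hand, $W+u=X_j-X'$ is uniform given $(\mathcal O,X_j)$. Hence
\[
f\le V(x)+\pr\big(E_{ij}=1,\ T(W+u)>x\,\big|\,\mathcal O,X_j\big).
\]
By Lemma~\ref{lem:profile}(a), $V(x)\le qe^{C\lambda x}\le q^{1-\epsilon}$. This proves \eqref{eq:flat}.

To conclude, let $q_1=(1+\sqrt\epsilon)q^{1-\epsilon}\le3/4$. On $\{f>q_1\}$ we have $f\le2(f-q^{1-\epsilon})/\sqrt\epsilon$. So \eqref{eq:flat} gives $\ex[f\ind\{f>q_1\}]\le2\sqrt\epsilon\,q$. The derivative of $h_2(t)/t$ with respect to $\log t$ is $\log(1-t)/t$, which lies in $[-2,0]$ for $t\le3/4$. Therefore
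\[
\ex h_2(f)\ge(1-2\sqrt\epsilon)\,q\,\frac{h_2(q_1)}{q_1}
\ge(1-2\sqrt\epsilon)\big(h_2(q)-2q(\sqrt\epsilon+\epsilon L)\big)
\ge(1-C\sqrt\epsilon)\,h_2(q),
\]
where the last step uses $h_2(q)\ge qL\ge q\log2$. This proves Thm.~\ref{thm:small}.

\section{Proof of Corollary~\ref{cor:struct}: Structural entropy}\label{app:struct}
As in \cite{vcb}, $H(S_m)\ge H(G_m)-m\log m$, because a structure has at most $m!$ labellings. By \eqref{eq:R} and the hypothesis, $L\,\ex K\le dm$. Since $L-\log m=-\log\Delta$, Thm.~\ref{thm:lower} gives the lower bound.

For the upper bound, take $\sigma=\ell/\Lambda$ and the noisy points $Y=(Y_i)$ of Section~\ref{sec:upper}. Let $X=(X_i)$, and let $Q$ list the cells of the $Y_i$ in the grid of spacing $1/N$, where now $N=\lceil1/\sigma\rceil$. The density bound used in \eqref{eq:bayes}, with period $1$, gives $I(X;Y)\le dm\log(1+1/\sigma)\le dm\log(2N)$. Also $H(Q)=dm\log N$, and $H(Q\mid X)\le Cdm$ because $N\sigma\le2$. With \eqref{eq:edges},
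\[
H(G_m\mid Q)\le I(X;Y\mid Q)+H(G_m\mid Y)=I(X;Y)-H(Q)+H(Q\mid X)+H(G_m\mid Y)\le Cdm .
\]
By exchangeability, the law of $S_m$ given $Q$ depends only on the number of points in each cell. Hence
\[
H(S_m)\le\log\binom{m+N^d-1}{m}+H(G_m\mid Q)\le m\log\Big(1+\frac{N^d}m\Big)+Cdm .
\]
Finally, $N^d/m\le(2\Lambda)^d/\Delta$ and $\Lambda^d\ge(1+\Delta(\log2)/d)^d\ge\Delta\log2$. So $1+N^d/m\le(C\Lambda)^d/\Delta$, which gives the upper bound.

\end{document}
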